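# On the Succinctness of the Normal Form for Branching-Time Temporal Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The branching normal form (BNF) of clausal temporal resolution has the expressive power of Büchi tree automata. We ask how long a clause set must be when it does define a given property. We work over binary trees, with one index per direction and any number of auxiliary propositions. We construct ECTL formulae of size $O(n)$ whose shortest BNF definitions have size $2^{\Theta(n)}$, and ECTL⁺ formulae of size $O(n)$ whose shortest definitions have size $2^{\Theta(2^n)}$. Equivalent nondeterministic Büchi automata exist, but need doubly and triply exponentially many states respectively. For alternating parity tree automata we find the threshold. With two priorities, every definable language has a definition of polynomial size. With three, exponential size can be necessary. These bounds concern translations that preserve models, and not those that preserve only satisfiability.

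## 1 Introduction

Clausal temporal resolution begins by rewriting a specification as a set of clauses over an enlarged set of propositions. In linear time this step is cheap. Every LTL formula has a normal form of polynomial size [10]. The normal form is as expressive as Büchi word automata [6] and also represents alternating Büchi automata [9]. This covers alternating automata with any fixed number of priorities, since on words these can be made weak at polynomial cost [8].

In branching time, the form BNF is used for CTL [5] and for its extensions with fairness, ECTL and ECTL⁺ [3, 4]. Bolotov [2] gave translations between BNF and Büchi tree automata. He proposed alternating tree automata as the next step, expecting results like those for linear time. One obstacle is classical: Rabin [23] showed that no Büchi tree automaton expresses $\mathsf A\Diamond\Box\neg b$. It would still be natural to expect a short clause set whenever a clause set exists at all.

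We show that this expectation fails. Over binary trees, and for clause sets that preserve models up to auxiliary propositions, we prove the following.

- Some definable ECTL formulae need exponentially many auxiliary propositions, and some definable ECTL⁺ formulae need doubly exponentially many. Their only fairness subformula is $\mathsf E\Box\Diamond b$ (Theorem 2).
- A nondeterministic parity tree automaton with $k$ states can recognise a Büchi language for which every nondeterministic Büchi automaton has $2^{\Omega(k/\log k)}$ states (Theorem 2).
- Alternating Büchi automata always have polynomial definitions, and alternating co-Büchi automata have them whenever they have any. With three priorities, the shortest definition can be exponential (Theorem 3).

The closest lower bounds that we know are doubly exponential bounds on tree automata. They come from large minimal models for CTL⁺ [20] and from determinisation for formulae $\mathsf A\psi$ with $\psi$ in LTL [16, 18], and they yield a single exponential for BNF. Our ECTL⁺ bound is one exponential higher. Our ECTL formulae have nondeterministic parity automata of single exponential size, so their second exponential is due to the acceptance condition alone. Work on the index of tree languages has concentrated on decidability; see [7, 25] and the overview in [15]. We know of no earlier superpolynomial lower bound for passing from nondeterministic parity to Büchi tree automata on Büchi languages.

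The lower bound combines Rabin's pumping argument with a counting argument for pointer chasing, a problem from communication complexity. Trees with a single unfair path are a familiar example from the study of unambiguous automata [12]. The comparison of addresses by a path quantifier follows [26, 13]. The co-Büchi upper bound uses the ranks of [17], the two modes of play of [25] and the game technique of [1]. What we add there is a single exponential bound on ranks for *alternating* automata.

We fix notation in §2, and relate BNF to Büchi automata in §3. The hard languages are built in §4 and expressed in ECTL and ECTL⁺ in §5. Alternating automata are treated in §6. An example follows in §7, and §8 discusses the scope of the results.

## 2 Tree Structure Notation

**Definition 1 (Trees and paths).** A *tree* over a finite set $P$ of propositions is a map $t:\{0,1\}^*\to 2^P$. The successors of a node $u$ are $u0$ and $u1$. Paths are infinite and start at the root $\varepsilon$ unless stated otherwise. The *word* of a path is its sequence of labels. An *expansion* of $t$ additionally assigns values to further propositions at every node.

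ECTL extends CTL with the modality $\mathsf E\Box\Diamond$. In ECTL⁺, a path quantifier may be applied to any Boolean combination of $\varphi$, $\bigcirc\varphi$, $\varphi\,\mathcal U\,\psi$ and $\Box\Diamond\varphi$, where $\varphi,\psi$ are state formulae. The size of a formula or clause set is its number of symbols.

Two propositions, $b$ and $d$, have special roles.

**Definition 2 (Twinned trees, bad paths).** A tree is *twinned* if the labels of the two successors of every node differ in $d$ and in nothing else. These successors are called *twins*. A path is *bad* if $b$ occurs on it infinitely often. A tree is *quiet* if it is twinned and has no bad path.

## 3 The Normal Form and Büchi Tree Automata

### 3.1 Language and interpretation of BNF

We use the clauses of [2] with the indices $i\in\{0,1\}$:

$$\mathbf{start}\Rightarrow D,\qquad C\Rightarrow\mathsf A\bigcirc D,\qquad C\Rightarrow\mathsf E\bigcirc[D]_i,\qquad C\Rightarrow\mathsf A\Diamond\gamma,\qquad C\Rightarrow\mathsf E\Diamond[\gamma]_i .$$

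Here $\gamma$ is a literal or one of the constants $\mathbf T,\mathbf F$, while $C$ is a conjunction and $D$ a disjunction of such terms. The constant $\mathbf{start}$ holds only at the root. At a node $u$, the formula $\mathsf E\bigcirc[D]_i$ says that $D$ holds at $ui$, and $\mathsf E\Diamond[\gamma]_i$ says that $\gamma$ holds at one of $u,ui,uii,\dots$ A model must satisfy every clause at every node.

**Definition 3 (Definability).** A finite clause set over $P'\supseteq P$ *defines* the set of trees over $P$ that have an expansion satisfying it. It *uses* $|P'|$ propositions. It defines a formula or automaton if it defines the corresponding set of trees.

### 3.2 Büchi tree automata

A (nondeterministic) *Büchi automaton* has initial states, accepting states and transitions $(q,\sigma,q_0,q_1)$ with $\sigma\in2^P$. A run is *successful* if every path meets accepting states infinitely often. A tree is accepted if it has a successful run from an initial state.

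A *configuration* is a pair $(q,\sigma)$ such that $q$ has a transition on $\sigma$. In a run, the configuration of a node consists of its state and its label.

### 3.3 Translations

The theorems of [2] compare satisfiability with non-emptiness. We need versions that preserve models, with size bounds. The constructions are standard.

**Lemma 1.** *Let $\theta_0$ be a Boolean formula over $P'$, let $\theta$ be a Boolean formula over the values of $P'$ at a node and its two successors, and let $f\in P'$. Consider the trees over $P$ with an expansion in which $\theta_0$ holds at the root, $\theta$ holds everywhere, and $f$ holds infinitely often on every path. They have a definition of size $O(|P'|+|\theta_0|+|\theta|)$.*

**Proof.** For $p\in P'$ and $i\in\{0,1\}$, add a proposition $p^i$ with the clauses $p^i\Rightarrow\mathsf E\bigcirc[p]_i$ and $\neg p^i\Rightarrow\mathsf E\bigcirc[\neg p]_i$. Now $\theta$ speaks about a single node. Convert $\theta_0$ and $\theta$ to conjunctive normal form by naming their subformulae. A disjunction $D$ is imposed at the root by $\mathbf{start}\Rightarrow D$, and everywhere by adding $\mathbf T\Rightarrow\mathsf A\bigcirc D$. Finally add $\mathbf T\Rightarrow\mathsf A\Diamond f$. ∎

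In particular, a Büchi automaton has a definition of size polynomial in its number of states and in $2^{|P|}$. We use an $\mathsf A$-sometime clause for acceptance because the $\mathsf E$-sometime clauses used for this in [2] inspect only paths that eventually keep one index.

**Lemma 2.** *A language with a definition that uses $\nu$ propositions is recognised by a Büchi automaton with at most $2^{6\nu+5}$ configurations.*

**Proof.** We use the breakpoint construction [21]. An *eventuality* is a pair $(\gamma,\iota)$ with $\iota\in\{\mathsf A,0,1\}$, standing for the right-hand side of a sometime clause. A state is a triple $(\sigma,W,O)$. Here $\sigma$ is a valuation of $P'$, and $O\subseteq W$ are sets of eventualities whose $\gamma$ is false in $\sigma$. This state reads only the letter $\sigma\cap P$.

A transition chooses valuations $\sigma_0,\sigma_1$ that respect the step clauses. An eventuality is *passed* to successor $i$ if $\iota\in\{\mathsf A,i\}$ and $\gamma$ is false in $\sigma_i$. The set $W_i$ consists of the passed members of $W$ and the eventualities requested but not fulfilled in $\sigma_i$. If $O=\emptyset$ then $O_i=W_i$; otherwise $O_i$ consists of the passed members of $O$.

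In an initial state, $\sigma$ satisfies the initial clauses, $W$ holds its unfulfilled requests, and $O=\emptyset$. A state is accepting if $O=\emptyset$. A run is then successful exactly when no requested eventuality is passed forever, that is, when the sometime clauses hold.

For each $\sigma$, at most $3(\nu+1)$ eventualities have a false $\gamma$. So there are at most $2^\nu3^{3(\nu+1)}\le2^{6\nu+5}$ configurations. ∎

Definition 3 is what modular reasoning requires. A clause set defines $\varphi$ if and only if it can replace $\varphi$, without changing satisfiability over binary trees, in conjunction with every clause set that shares only $P$ with it. For the "if" direction, note that distinct regular languages differ on a regular tree [24], and that a single regular tree is definable by Lemma 1.

## 4 Büchi Languages without Small Büchi Automata

Fix $m\ge2$, put $N=2^{m-1}$, and identify $M=\{0,\dots,2N-1\}$ with the strings of $m$ bits.

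**Definition 4 (Correct sequences).** A *cell* is a triple $(x,y,z)\in M^3$, which is either *marked* or *unmarked*. A sequence with infinitely many marked cells splits into *rounds* $1,2,\dots$, each ending at its only marked cell. The *key* $a_i$ of round $i$ is the $z$-component of that cell. The sequence is *correct* if, for every $i$:

- **(C1)** no unmarked cell of round $i$ has $z=a_i$;
- **(C2)** some unmarked cell of round $i$ has $x=a_i$;
- **(C3)** every unmarked cell of round $i$ with $x=a_i$ has $y=a_{i+1}$.

**Definition 5 (The language $L$).** A *coding* of length $\ell$ consists of two injective maps, indexed by $h\in\{0,1\}$, from $M^3$ to words of length $\ell$ over $2^{P\setminus\{b,d\}}$. A cell of round $i$ is written using $h=i\bmod2$, and $d$ is added to its last letter if it is marked.

Let $\chi$ be the set of infinite words that become the code of a correct sequence when $b$ is erased. Let $L$ consist of all trees *except* the twinned trees that have exactly one bad path and in which the word of that path lies in $\chi$.

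### 4.1 Correctness

**Theorem 1.** *For every coding the following hold.*

1. *$L$ has a definition of size polynomial in $N$, $\ell$ and $2^{|P|}$.*
2. *A Büchi automaton that accepts all quiet trees and no tree outside $L$ has more than $2^{N/20-1}$ configurations.*

*Consequently every definition of $L$ uses more than $N/120-1$ propositions.*

**Proof.** Quiet trees belong to $L$, so the last sentence follows from part 2 and Lemma 2.

**(I) Definability.** For $a\in M$, let $\chi_a$ consist of the words of $\chi$ with $a_1=a$. Define $L_a$ like $L$, with $\chi_a$ in place of $\chi$. Then $L=\bigcap_aL_a$. Definitions with disjoint auxiliary propositions can be conjoined, so it suffices to give a Büchi automaton of polynomial size for each $L_a$.

Consider the following partial deterministic word automaton $\mathcal D_a$, which ignores $b$. It stores the parity of the round, the part of the current code read so far, the current key $k$ (initially $a$), and the next key $k'$ (initially undefined). It blocks on malformed codes. At the last letter of a cell $(x,y,z)$ it acts as follows.

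- It requires $d$ to be present exactly when $z=k$.
- If the cell is unmarked and $x=k$, it requires $k'$ to be undefined or equal to $y$, and sets $k':=y$.
- If the cell is marked, it requires $k'$ to be defined, and starts a new round with $k:=k'$ and $k'$ undefined.

The number of states is polynomial in $N$ and $\ell$. A word lies in $\chi_a$ exactly when $\mathcal D_a$ never blocks on it and $d$ occurs infinitely often.

In any state, $\mathcal D_a$ blocks on at least one of any two letters that differ only in $d$. So a twinned tree has at most one path on which $\mathcal D_a$ never blocks. It follows that $t\in L_a$ if and only if one of these conditions holds:

- $t$ is not twinned;
- $\mathcal D_a$ blocks on every path;
- some path on which $\mathcal D_a$ never blocks has finitely many $b$ or finitely many $d$;
- $\mathcal D_a$ blocks on some bad path.

Each condition has a Büchi automaton of polynomial size. For the second, run $\mathcal D_a$ on all paths and enter an accepting sink when it blocks. For the others, guess a node or a single path. The union of these automata recognises $L_a$.

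**(II) Lower bound.** Let $\mathcal B$ accept all quiet trees and have $s\le2^{N/20-1}$ configurations. We construct a tree outside $L$ that it accepts.

A *table* is a map $g:\{1,\dots,N\}\to\{1,\dots,N\}$. Let $\mathrm{tab}_h(g)$ be the code, with parity $h$, of the unmarked cells
$$(1,g(1),0),\ \dots,\ (N,g(N),0).$$
For $1\le a\le N$, let $\mathrm{off}_h(a)$ be the code of $(0,0,1),\dots,(0,0,a)$ with only the last cell marked. The word
$$\mathrm{tab}_1(g_1)\,\mathrm{off}_1(a_1)\ \mathrm{tab}_0(g_2)\,\mathrm{off}_0(a_2)\ \mathrm{tab}_1(g_3)\,\mathrm{off}_1(a_3)\cdots\tag{1}$$
lies in $\chi$ whenever $g_i(a_i)=a_{i+1}$ for all $i$.

*STEP 1: a table about which $\mathcal B$ knows little.* A *profile* is a tuple $(h,\kappa,\kappa',f)$, where $h,f\in\{0,1\}$ and $\kappa,\kappa'$ are configurations. A table $g$ *has* this profile if there is a *witness*, consisting of a quiet tree, a successful run on it from any state, and a node $w$, such that:

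- the root has configuration $\kappa$, and $w$ has configuration $\kappa'$;
- the nodes from the root to $w$ inclusive spell $\mathrm{tab}_h(g)$ when $b$ is erased;
- $f=1$ exactly when one of these nodes carries an accepting state.

There are at most $4s^2\le2^{N/10}$ profiles. Call a profile *rare* if fewer than $N^N2^{-N/10}$ tables have it. Fewer than $N^N$ tables have a rare profile, so we can fix a table $g$ that has none.

For a profile $\Pi$ that is not rare, and $1\le a\le N$, put
$$V(\Pi,a)=\{g'(a): g'\text{ has profile }\Pi\}.$$
Call $a$ *free* for $\Pi$ if $|V(\Pi,a)|>3N/4$. If $k$ keys are not free, then at most $(3/4)^kN^N$ tables have profile $\Pi$. Hence
$$(4/3)^k\le2^{N/10}<(4/3)^{N/4},$$
where the second inequality uses $(4/3)^{10}>16$. So more than $3N/4$ keys are free.

*STEP 2: a quiet tree.* Put $K=2sN+1$. Take the words (1) with every $g_i$ equal to $g$, for all sequences of keys in $\{1,\dots,N\}$. In each word, add $b$ to the first letter of round $i+1$ whenever $a_i$ is odd and fewer than $K$ letters have received $b$ so far.

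These words have the same first letter, and any two of them first differ in $d$ alone. So they can be laid out as paths of a twinned tree $t$. Missing twins receive the labels forced on them, and all remaining nodes receive $\emptyset$ or $\{d\}$. No path has more than $K$ occurrences of $b$. Thus $t$ is quiet, and we fix a successful run $\rho$ on it from an initial state.

*STEP 3: a path.* The keys $a_1,\dots,a_{i-1}$ determine the first node $v_i$ and the last node $w_i$ of the table in round $i$. The subtree at $v_i$, with $\rho$ and $w_i$, witnesses a profile $\Pi_i$ of $g$ with $h=i\bmod 2$. This profile is not rare.

Choose $a_1$ free for $\Pi_1$. Suppose that $a_1,\dots,a_i$ are chosen and $a_i$ is free for $\Pi_i$. Then $\Pi_{i+1}$ is determined. The set $V(\Pi_i,a_i)$ and the set of keys free for $\Pi_{i+1}$ each have more than $3N/4$ elements. Their intersection therefore has more than $N/2$ elements, so it contains both an even and an odd key. We always take $a_{i+1}$ from this intersection.

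We choose even keys until the path has met an accepting state since its latest $b$ (or since the root, if there is no $b$ yet). We then choose an odd key, and repeat. Each wait ends because $\rho$ is successful.

This gives $K$ rounds whose first nodes carry $b$, with an accepting state between any two of these nodes. By the choice of $K$, two of these rounds $i<j$ satisfy all of the following: $i\equiv j\pmod2$, the keys $a_i$ and $a_j$ are equal, and $v_i$ and $v_j$ have the same configuration.

*STEP 4: grafting.* For each $k<j$ we have $a_{k+1}\in V(\Pi_k,a_k)$. So some table $g_k$ with profile $\Pi_k$ satisfies $g_k(a_k)=a_{k+1}$. Replace the part of the tree and run that lies at or below $v_k$, but not at or below $w_k$, by the corresponding part of a witness for $g_k$. Then repeat the part between $v_i$ and $v_j$ forever.

Every graft joins equal configurations. The result is therefore a twinned tree $t'$ with a run from an initial state.

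One path of $t'$ reads the modified rounds $1,\dots,j-1$ and then repeats rounds $i,\dots,j-1$. Its word lies in $\chi$, because $g_{j-1}(a_{j-1})=a_j=a_i$ and the parities agree. It is bad, because $v_i$ carries $b$. It meets accepting states infinitely often, because the grafts preserve the bit $f$.

Every other path eventually stays in a subtree of $t$ or of a witness. Such a path is not bad, and it meets accepting states infinitely often. Hence $\mathcal B$ accepts $t'$, although $t'\notin L$. ∎

## 5 From ECTL and ECTL⁺ to BNF

We now express $L$ by short formulae. Put

$$I=\mathsf E\Box\Diamond b,$$
$$\mathit{Tw}=\mathsf A\Box\Big(\mathsf E\bigcirc d\wedge\mathsf E\bigcirc\neg d\wedge\bigwedge_{p\in P\setminus\{d\}}(\mathsf E\bigcirc p\Rightarrow\mathsf A\bigcirc p)\Big),$$
$$\mathit{One}=I\wedge\mathsf A\Box\neg\big(\mathsf E\bigcirc(I\wedge d)\wedge\mathsf E\bigcirc(I\wedge\neg d)\big).$$

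A tree satisfies $\mathit{Tw}\wedge\mathit{One}$ exactly when it is twinned and has a unique bad path $\pi$. In that case $I$ holds precisely at the nodes of $\pi$.

Let $\alpha$ be an LTL formula whose atoms are state formulae, with $\Diamond$ and $\Box$ expressed through $\mathcal U$. Define $\alpha^*$ by keeping atoms and Boolean connectives and setting
$$(\bigcirc\alpha)^*=\mathsf E\bigcirc(I\wedge\alpha^*),\qquad(\alpha\,\mathcal U\,\beta)^*=\mathsf E\big(\alpha^*\,\mathcal U\,(I\wedge\beta^*)\big).$$
By induction, $\alpha^*$ holds at a node of $\pi$ exactly when the suffix of $\pi$ from that node satisfies $\alpha$. The translation is linear in size.

Suppose that, along a coded sequence with infinitely many marked cells, formulae $X,Y,Z$ behave as follows.

- $X$ holds exactly at the first letters of the unmarked cells whose $x$ is the key of their round.
- $Z$ holds exactly at the first letters of the unmarked cells whose $z$ is the key of their round.
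- At the first letter of an unmarked cell, $Y$ holds exactly when its $y$ is the key of the next round.

Then correctness of a coded sequence is expressed by
$$\mathit{Cor}=\Box\Diamond d\wedge\Box\neg Z\wedge\Box(X\Rightarrow Y)\wedge(\neg d\,\mathcal U\,X)\wedge\Box\big(d\Rightarrow\bigcirc(\neg d\,\mathcal U\,X)\big).$$

### 5.1 The ECTL formulae

Take $m=n$ and $P=\{b,d\}\cup\{x_j,y_j,z_j:1\le j\le n\}$. For both parities, a cell is coded by the single letter that lists its bits. Bit $j$ of the current key and of the next key are given by
$$k_j=\neg d\,\mathcal U\,(d\wedge z_j),\qquad k_j'=\neg d\,\mathcal U\,(d\wedge\bigcirc k_j).$$
So we may take
$$X=\neg d\wedge\bigwedge_j(x_j\Leftrightarrow k_j),\qquad Y=\bigwedge_j(y_j\Leftrightarrow k'_j),\qquad Z=\neg d\wedge\bigwedge_j(z_j\Leftrightarrow k_j).$$
The models of the ECTL formula $\varphi_n=\neg(\mathit{Tw}\wedge\mathit{One}\wedge\mathit{Cor}^*)$ are exactly the trees of $L$.

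### 5.2 The ECTL⁺ formulae

Take $m=\ell=2^n$ and $P=\{b,d,r,p_x,p_y,p_z,c_1,\dots,c_n\}$. The letters of a cell have *addresses* $0,\dots,2^n-1$, written in binary with $c_1,\dots,c_n$. At each address, $p_x,p_y,p_z$ give the corresponding bits of the cell. The proposition $r$ gives the parity of the round.

Put $\mathit{first}=\bigwedge_j\neg c_j$ and $\mathit{last}=\bigwedge_jc_j$, and let $\mathit{flip}(p)$ abbreviate $p\Leftrightarrow\bigcirc\neg p$. Well-formed codes are described by
$$\mathit{Fmt}=r\wedge\mathit{first}\wedge\Box\Big(\mathit{flip}(c_1)\wedge\bigwedge_{j<n}\big(\mathit{flip}(c_{j+1})\Leftrightarrow(c_j\wedge\bigcirc\neg c_j)\big)\wedge(d\Rightarrow\mathit{last})\wedge(d\Leftrightarrow\mathit{flip}(r))\Big).$$

Put $e_1=d\wedge r$ and $e_0=d\wedge\neg r$. The formula $\mathit{in}_h=\neg\mathit{last}\,\mathcal U\,(\mathit{last}\wedge e_h)$ holds exactly within the marked cells of parity $h$. Define the ECTL⁺ state formula
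$$\mathit{bit}_h=\mathsf E\Big[\Box\neg(I\wedge e_h)\wedge\Diamond\big(I\wedge(\bigcirc\mathit{in}_h)^*\big)\wedge\big(I\,\mathcal U\,(\neg I\wedge p_z)\big)\wedge\bigwedge_j\big(c_j\Leftrightarrow I\,\mathcal U\,(\neg I\wedge c_j)\big)\Big].$$

**Lemma 3.** *Suppose that the tree satisfies $\mathit{Tw}\wedge\mathit{One}$ and that $\pi$ satisfies $\mathit{Fmt}\wedge\Box\Diamond d$. Let $u\in\pi$ lie in an unmarked cell, and let $c$ be the first marked cell of parity $h$ after $u$. Then $\mathit{bit}_h$ holds at $u$ exactly when $p_z$ holds in $c$ at the address of $u$.*

**Proof.** A path from $u$ that satisfies the third conjunct leaves $\pi$. Its first node off $\pi$ is the twin of a node $w\in\pi$ strictly below $u$, and its nodes satisfying $I$ run from $u$ to the parent of $w$.

For such a path, the first conjunct says that $w$ is not after the last letter of $c$. The second says that $w$ is not before the first letter of $c$. Twins agree outside $d$, so the remaining conjuncts say that $w$ satisfies $p_z$ and has the address of $u$. Conversely, for any such $w$, a path through its twin satisfies all the conjuncts. ∎

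Within unmarked cells, the bits of the current key and of the next key are therefore
$$k=(r\wedge\mathit{bit}_1)\vee(\neg r\wedge\mathit{bit}_0),\qquad k'=(r\wedge\mathit{bit}_0)\vee(\neg r\wedge\mathit{bit}_1).$$
Write $\mathit{all}(\alpha)=\alpha\,\mathcal U\,(\mathit{last}\wedge\alpha)$ and $\mathit{un}=\mathit{first}\wedge(\neg\mathit{last}\,\mathcal U\,(\mathit{last}\wedge\neg d))$. We may take
$$X=\mathit{un}\wedge\mathit{all}(p_x\Leftrightarrow k),\qquad Y=\mathit{all}(p_y\Leftrightarrow k'),\qquad Z=\mathit{un}\wedge\mathit{all}(p_z\Leftrightarrow k).$$
The models of the ECTL⁺ formula $\psi_n=\neg(\mathit{Tw}\wedge\mathit{One}\wedge(\mathit{Fmt}\wedge\mathit{Cor})^*)$ are exactly the trees of $L$ for this coding.

### 5.3 Correctness

**Theorem 2.** *For $n\ge2$, the formulae $\varphi_n$ and $\psi_n$ have size $O(n)$. Over binary trees they satisfy the following.*

1. *$\varphi_n$ has a definition of size $2^{O(n)}$, and every definition uses more than $2^n/240-1$ propositions. Every equivalent Büchi automaton has $2^{\Omega(2^n)}$ states.*
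2. *$\psi_n$ has a definition of size $2^{O(2^n)}$, and every definition uses more than $2^{2^n}/240-1$ propositions. Every equivalent Büchi automaton has $2^{\Omega(2^{2^n})}$ states.*
3. *$\varphi_n$ is equivalent to a nondeterministic parity tree automaton with three priorities and $O(n2^n)$ states.*

**Proof.** Each formula is built from a constant number of pieces of size $O(n)$. Equivalences are nested only to constant depth, so expanding them keeps the size linear.

Parts 1 and 2 are Theorem 1 with $N=2^{n-1}$ and $N=2^{2^n-1}$. For the state bounds, note that each state accounts for at most $2^{|P|}=2^{O(n)}$ configurations.

For part 3, a tree lies in $L$ exactly when one of four conditions holds: it is not twinned, it has no bad path, it has two bad paths, or it has a bad path whose word is outside $\chi$. The second is a co-Büchi condition with $O(1)$ states. The first and third are Büchi conditions with $O(n)$ states.

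For the fourth, a Büchi automaton guesses a bad path. It also guesses either that $d$ occurs finitely often on it, or a violation of (C1), (C2) or (C3). To verify a violation of (C1) or (C2), it stores one element of $M$. For (C3), it stores $x$, together with the position and value of a bit of $y$ that differs from the next key. This takes $O(n2^n)$ states. The union of the four automata uses the priorities $0,1,2$. ∎

## 6 From Alternating Tree Automata to BNF

**Definition 6 (Alternating automata).** An *alternating automaton* $\mathcal A$ has a finite set $Q$ of states and an initial state $q_0$. Each state $q$ has a priority and a positive Boolean formula $\delta(q)$ over the literals of $P$ and the atoms $(i,q')\in\{0,1\}\times Q$. The size of $\mathcal A$ is the total length of these formulae.

On reading a letter, we replace true and false literals by atoms leading to an accepting and a rejecting sink respectively. A set of atoms is then *satisfying* if it makes $\delta(q)$ true, and *blocking* if it meets every satisfying set.

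At a *position* $(u,q)$, Eve chooses a satisfying set. Adam chooses a member $(i,q')$ of it, and play moves to $(ui,q')$. Eve wins if the largest priority seen infinitely often is even. The tree is accepted if she wins from $(\varepsilon,q_0)$, and she then has a positional winning strategy [11]. The automaton is *Büchi* if its priorities lie in $\{1,2\}$, and *co-Büchi* if they lie in $\{0,1\}$.

**Theorem 3.** *Over binary trees the following hold.*

1. *Every alternating Büchi automaton has a definition of polynomial size.*
2. *If an alternating co-Büchi automaton has a definition, then it has one of polynomial size.*
3. *For each of the priority sets $\{0,1,2\}$ and $\{1,2,3\}$, there are definable alternating automata with $O(n)$ states and size $n^{O(1)}$ for which every definition, and every equivalent alternating Büchi automaton, has size $2^{\Omega(n)}$.*

**Proof.** **(I) Büchi automata.** This is the construction of [21]. Auxiliary propositions describe a positional strategy of Eve: the active states at each node, and a satisfying set for each of them, whose targets must be active.

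A breakpoint set, as in Lemma 2, follows the plays that have stayed at priority 1 since the set was last empty. The strategy is winning exactly when this set is empty infinitely often on every path. All other constraints are local and of polynomial size, so Lemma 1 applies.

**(II) Co-Büchi automata.** Given a tree, let $R$ be the set of positions of priority 1. For a set $U$ of positions, let $\mathrm{Pre}(U)$ consist of the positions that have a blocking set leading into $U$. Define:

- $H_0$ as the set of all positions;
- $G_k$ as the least set containing $R\cap H_k$ and closed under $\mathrm{Pre}$;
- $H_{k+1}$ as the greatest $U\subseteq G_k$ with $U\subseteq\mathrm{Pre}(U)$.

By induction, $H_k=\mathrm{Pre}(H_k)$ and $H_k\supseteq G_k\supseteq H_{k+1}$. From a position of $G_k$, Adam can force $R\cap H_k$ in a bounded number of moves, and can then stay in $H_k$. Membership of $(u,q)$ in these sets depends only on the subtree at $u$.

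The *rank* of the tree is the least $k$ with $(\varepsilon,q_0)\notin H_k$, or $\infty$ if there is none. Assume that $\mathcal A$ is definable, so that by Lemma 2 it is equivalent to a nondeterministic Büchi automaton $\mathcal B$.

*STEP 1: accepted trees have bounded rank.* Let $Z_k$ consist of the pairs $(p,S)$, with $S\subseteq Q$, for which some tree has a successful run of $\mathcal B$ from $p$ and satisfies $\{\varepsilon\}\times S\subseteq H_k$. These finite sets decrease, so $Z_k=Z_{k+1}$ for some $k$.

Take $(p,S)\in Z_{k+1}$ with such a tree and run $\rho$. By König's lemma we can choose a depth before which every path has met an accepting state and Adam has forced $R\cap H_k$ from each state of $S$. Each node $u$ at this depth gives a pair
$$\big(\rho(u),\{q:(u,q)\in H_k\}\big)\in Z_k=Z_{k+1}.$$
Cut the tree at this depth, and continue from each such node in the same way with its pair.

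On the limit tree, $\mathcal B$ has a successful run from $p$ and Adam wins from every state of $S$. Since the two automata are equivalent, $(p,\{q_0\})\notin Z_{k+1}$ for every initial state $p$. So accepted trees have rank at most $k+1$.

*STEP 2: rank as a cost.* Annotate every position with two blocking sets, $\mathit{wait}$ and $\mathit{attack}$. A *thread* starts at $(\varepsilon,q_0)$, either waiting or attacking, and moves as follows.

- An attacking thread outside $R$ moves by a member of $\mathit{attack}$ and keeps attacking.
- Any other thread moves by a member of $\mathit{wait}$ and continues in either mode. This step costs 1 if the thread was attacking. All other steps are free.

A thread *escapes* if from some point on it attacks outside $R$ forever. We claim:

> (∗) The rank exceeds $k$ if and only if, for some annotation, no thread escapes at cost below $k$.

Suppose that $(\varepsilon,q_0)\in H_k$. At each position, let $\mathit{wait}$ lead into $H_j$ for the largest $j\le k$ such that $H_j$ contains the position. Outside $R$, take the largest $j<k$ such that $G_j$ contains the position, if there is one, and let $\mathit{attack}$ lead to earlier stages of the least fixed point $G_j$.

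A thread that has paid $c<k$ then lies in $H_{k-c}$ when waiting, and in $G_{k-c-1}$ when attacking. While it attacks outside $R$, the index $j$ never decreases, and the stage decreases whenever $j$ stays fixed. So it reaches $R$ and does not escape.

Conversely, fix an annotation. Let $U_j$ consist of the positions from which no thread, in either mode, escapes at cost below $j$. We show $U_j\subseteq H_j$ by induction, the case $j=0$ being trivial. The sets $\mathit{wait}$ give $U_{j+1}\subseteq\mathrm{Pre}(U_{j+1})$. An attacking thread from $U_{j+1}$ must reach $R$, at a position where $\mathit{wait}$ leads into $U_j\subseteq H_j$. That position lies in $R\cap H_j$. Hence $U_{j+1}\subseteq G_j$, and so $U_{j+1}\subseteq H_{j+1}$. This proves (∗).

*STEP 3: an exponential bound.* Consider the following game. In each move, Builder announces a letter and, for every state, a satisfying set $\tau$ and blocking sets $\mathit{wait}$ and $\mathit{attack}$. Pathfinder then chooses a direction and *keeps* some of the thread steps in that direction. A thread is kept if all its steps are. Pathfinder wins if both of the following hold:

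- **(W1)** no kept thread has infinite cost;
- **(W2)** some kept thread escapes, or some play from $(\varepsilon,q_0)$ that follows $\tau$ along the chosen path visits $R$ infinitely often.

This is a Boolean combination of three conditions, each recognised by a nondeterministic Büchi word automaton with $O(|Q|)$ states. By determinisation [22] and a latest appearance record, it has a deterministic parity automaton with $\mu\le2^{|Q|^{O(1)}}$ states. So one player has a winning strategy with $\mu$ memory states [11].

Suppose that Builder wins. By Step 1, let $k$ bound the ranks of accepted trees. Let Pathfinder keep exactly the last steps of those finite threads that cost less than $k$ and are cheapest among the threads ending in the same position and mode. Every kept finite thread is then cheapest and costs less than $k$, so (W1) holds.

As the directions vary, Builder's strategy produces an annotated tree on every path of which (W2) fails. Thus $\tau$ is winning for Eve, and the tree has rank at most $k$. By (∗), some thread escapes at cost below $k$. Take one of least cost. All its prefixes are cheapest, so it is kept. This contradicts the failure of (W2).

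Hence Pathfinder wins with $\mu$ memory states. Under his strategy, no kept thread costs more than $|Q|\mu$. Otherwise two of its paid steps would start in the same state of $\mathcal A$ with the same memory state. Builder could then repeat the intervening moves forever and violate (W1).

Now let Builder play along any annotated accepted tree, with $\tau$ a positional winning strategy of Eve. By (W2), some thread escapes at cost at most $|Q|\mu$. By (∗), every accepted tree therefore has rank at most $k^*=|Q|\mu+1$.

*STEP 4: the clauses.* In an accepted tree, for $j<k^*$, give the positions of $H_j\setminus G_j$ the number $2j$ and those of $G_j\setminus H_{j+1}$ the number $2j+1$. The initial position is numbered, and numbered positions in $R$ have odd numbers.

At number $2j$, Eve can stay outside $G_j$. At number $2j+1$, she has a positional strategy that forces the play out of $G_j$ without entering $H_{j+1}$. So she can ensure that numbers never increase and that no play stays at an odd number forever.

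Conversely, any strategy whose active positions can be numbered with these properties is winning. We encode such a strategy as in (I), with odd numbers in the role of priority 1. The numbers are written in binary, using $O(\log k^*)=|Q|^{O(1)}$ propositions for each state. Lemma 1 gives a definition of polynomial size.

**(III) Three priorities.** The usual translation [19] turns $\varphi_n$ into an alternating automaton with $O(n)$ states and polynomial size. Every play eventually stays in a sink or among the states of one temporal subformula.

The formula $\mathsf E\Box\Diamond b$ needs the priorities $\{1,2\}$. Its negation needs $\{0,1\}$ or, equally well, $\{2,3\}$. Every other component needs one priority, which can be 1 or 2. The bound on definitions follows from Theorem 2, and the bound on alternating Büchi automata then follows from (I). ∎

## 7 Example

Let $N=2$, and let $g$ exchange 1 and 2. With marked cells underlined, a correct sequence begins

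$$(1,2,0)\,(2,1,0)\,\underline{(0,0,1)}\quad(1,2,0)\,(2,1,0)\,(0,0,1)\,\underline{(0,0,2)}\quad\cdots$$

In the tree of Step 2 of Theorem 1, each round offers both keys. The paths reading whole rounds are thus indexed by all sequences in $\{1,2\}^\omega$. Only two of them are correct, namely $1212\cdots$ and $2121\cdots$. It is easy to check that $b$ occurs finitely often on one given path, and the definition in Theorem 1 makes such a check for each first key.

A nondeterministic automaton must do all these checks in a single run. The relevant entry of a table goes by before the key is announced. An automaton that does not know the current key, and remembers too little of the table, does not know the next key either. The formula $\varphi_n$ avoids this difficulty, because $\mathsf E\Box\Diamond b$ points out the only path that has to be checked.

## 8 Discussion

Over binary trees, the linear-time picture extends to alternating Büchi automata and to definable alternating co-Büchi automata. It fails as soon as the two conditions are combined. The failure also affects approximations. The formula $\mathsf A\Diamond\Box\neg b$ implies $\varphi_n$, and part 2 of Theorem 1 shows that every definable property lying between them needs exponentially many propositions.

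Our results have two limits. First, the tree and its two indices are fixed, as they are for a tree automaton. We make no claim about translations that add successors or preserve only the satisfiability of the whole specification. Second, the bounds of Theorem 2 on the size of definitions are tight up to a polynomial for our two families, but we prove no general upper bound for ECTL, ECTL⁺ or three priorities.

One case remains undecided by our examples. They force an exponential increase from nondeterministic parity automata to Büchi automata, but BNF can absorb one exponential. We do not know whether every definable nondeterministic parity tree automaton has a definition of polynomial size.
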